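# ADAPTIVE VOTING WITHOUT LABELS: MATCHING THE TEST-TIME ORACLE AT FOUR TIMES THE BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best rule for combining the rollouts of a large language model depends on the query. Existing theory for query-dependent voting assumes an oracle that knows how accurate each rule is on each query, and this requires the correct answer. We determine the price of doing without it. We introduce the *top-down vote*, which reads the rollouts in decreasing order of score and stops once one answer has gathered enough evidence. It uses no labels and no calibration corpus. Suppose the scores are aligned with correctness, a condition that includes both uninformative scores and scores with a monotone likelihood ratio. If any monotone voting rule has error $\delta$ on a query with $n$ rollouts, then the top-down vote has error $\delta$ with $(4+o(1))n$ rollouts, for $\log n\ll\log(1/\delta)\ll n$. No label-free rule achieves a smaller constant. Against the oracle that selects a Boltzmann temperature, the price has order $1+\log\log n/\log(1/\delta)$, and it tends to four when the second term vanishes. The same factor governs the Pareto frontier under an entropic-risk token budget, where sequential stopping cannot reduce it. For misaligned scores we find a sharp threshold at which label-free voting becomes impossible.

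## 1 INTRODUCTION

A language model answers more accurately when it is sampled several times and its rollouts are put to a vote. Self-consistency (SC) counts the rollouts equally (Wang et al., 2023). Best-of-$n$ (BoN) follows the one with the highest score (Cobbe et al., 2021). Score-weighted votes lie between the two (Taubenfeld et al., 2025).

**Prior work adapting the voting rule.** The PRICE paper (Anonymous, 2026) places these rules in a Boltzmann family indexed by a temperature $\tau$. It shows that choosing $\tau$ and the rollout count for each query dominates every fixed temperature, and it finds the rate at which this adaptive frontier approaches its ceiling. The policy behind these results is an oracle, since it needs each query's accuracy curves. The deployed version predicts the curves from a labeled corpus, and its authors note that their guarantees do not extend to it.

**Why the oracle is hard to imitate.** Example D.1 of that paper shows a strict gain from adaptive voting on two queries. The two have the same rollout distribution up to the names of the answers, so no number of rollouts reveals which temperature is right. Some condition on the scores is therefore necessary. Even with well-behaved scores, a deployer does not know whether the evidence lies in a few top-scored rollouts or in a slight majority among all of them.

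This leads to the following question:

*When can **the query's own unlabeled rollouts** replace **the oracle's choice of voting rule**, and **how much extra budget** does that take?*

| Method | rule adapts to the query | needs labels | guarantee against the per-query oracle |
|---|---|---|---|
| SC, BoN, any fixed temperature | – | no | – |
| PRICE-oracle | ✓ | on the query itself | is the oracle |
| PRICE-deployed | ✓ | on a calibration corpus | – |
| Top-down vote (this paper) | ✓ | no | optimal factor 4 for aligned scores |

Table 1: Voting methods and the information they use.

We make three contributions.

First, we bound the accuracy of every monotone voting rule by one number, the *strength* of the query. We construct a single label-free vote that matches all these rules on every aligned query with four times as many rollouts, at high confidence.

Second, we show that four is optimal, both for rollout counts and for the token-budgeted frontier. At lower confidence the price against the Boltzmann oracle acquires an iterated logarithm, for which we prove matching bounds.

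Third, we measure how far a score misleads by a second number, the *deficit*. The top-down vote is consistent whenever its bar separates the deficit from the strength. When the two meet, every label-free policy fails on some query.

## 2 What Unlabeled Rollouts Reveal About a Query

### 2.1 Rollouts, monotone rules and label-free policies

We use the model of Anonymous (2026). A query $q\sim\mathcal Q$ has a correct answer $a^*$ in a set $\mathcal A$ of size $K\ge2$. It generates i.i.d. rollouts $(\ell_i,\phi_i,a_i)$, with integer token cost $\ell_i\ge1$, score $\phi_i\in[0,1]$ and answer $a_i\in\mathcal A$. The Boltzmann vote at temperature $\tau\in[0,\infty)$ returns the answer $a$ maximizing $\sum_i e^{\tau\phi_i}\mathbf 1\{a_i=a\}$. We break ties uniformly at random, which leaves its error exponents unchanged.

**Definition 2.1 (Monotone rule).** *A voting rule maps $(\phi_i,a_i)_{i\le n}$ to a distribution on $\mathcal A$. It is* monotone *if renaming the answers renames its output, and if the probability of returning $a$ never decreases when*

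- *the score of a rollout with answer $a$ is raised,*
- *the score of a rollout with another answer is lowered, or*
- *a rollout with another answer is replaced by one with answer $a$ and any score.*

BoN is monotone. So is every weighted vote whose weight is a nonnegative, nondecreasing function of the score.

A policy is **label-free** if it depends on the query only through the rollouts it has drawn. It may randomize, stop adaptively and aggregate in any way.

### 2.2 Strength and deficit of a query

Rank the rollouts by decreasing score, breaking ties with independent uniform keys. Fix a wrong answer $a$. The *duel* between $a^*$ and $a$ consists of the rollouts returning one of these two answers. Let $m$ be the probability that a rollout belongs to it. A rollout has sign $s=+1$ if it returns $a^*$, sign $s=-1$ if it returns $a$, and $s=0$ otherwise.

The *depth* $u$ of a duel rollout is the probability that a fresh rollout belongs to the duel and ranks above it. Depth is distributed as Lebesgue measure on $[0,m]$, and the score is almost surely a nonincreasing function $\phi(u)$ of it. The **lead curve** is

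$$T(v):=\mathbb E\big[s\,\mathbf 1\{u\le v\}\big]=\int_0^v\eta(u)\,du,\qquad \eta(u):=\mathbb E[s\mid u].$$

It is the expected lead of $a^*$ over $a$ when only the top of the ranking votes.

**Definition 2.2 (Strength and deficit).** *Let $u^*$ be the smallest maximizer of $T$. Let $\bar T$ be the least concave majorant of $T$ on $[0,u^*]$, extended as a constant to $[u^*,m]$, and let $\bar\eta\in[0,1]$ be its slope. Put*

$$J_a:=\int_0^m\Big(1-\sqrt{1-\bar\eta(u)^2}\Big)\,du,\qquad \beta_a:=-\min_{u\le u^*}T(u).$$

*The* strength *of $q$ is $J(q):=\min_{a\ne a^*}J_a$, and its* deficit *is $\beta(q):=\max_{a\ne a^*}\beta_a$. The query is* aligned *if $\beta(q)=0$.*

A query is aligned if raising a score cutoff never turns an expected lead of $a^*$ over a wrong answer into an expected loss. This holds when scores are independent of answers. It also holds when the likelihood ratio of the correct answer's score to each wrong answer's score is nondecreasing. The correct answer need not be the most frequent one.

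**Proposition 1 (Strength limits every monotone rule).** *If $J=J(q)<1$, every monotone rule on $n$ rollouts errs on $q$ with probability at least*

$$\tfrac12(1-J)^n\exp\Big(-\sqrt{2nJ/(1-J)}\Big).$$

*Consequently, if some monotone rule has error at most $\delta_0<\frac12$ with $n$ rollouts, then*

$$\frac1{J(q)}\le1+\frac n{y(\delta_0)},\qquad y(\delta_0):=\Big(\sqrt{\log\tfrac1{2\delta_0}+\tfrac12}-\sqrt{\tfrac12}\Big)^2.\tag{1}$$

Alignment does not remove the need to adapt. Given a finite $\tau$, let the correct answer have probability $1/3$ and a score exceeding that of the single wrong answer by some $\Delta>0$ with $e^{\tau\Delta}<2$. This query is aligned and a larger temperature solves it, but $\tau$ does not. BoN fails in turn on a correct majority with uninformative continuous scores.

### 2.3 The top-down vote

**Definition 2.3 (Top-down vote).** *Fix a bar $x>0$. For answers $a\ne a'$, list the rollouts returning one of them in rank order. Let $s_i=+1$ if the $i$-th returns $a$, and $s_i=-1$ otherwise. The* evidence *for $a$ after $k$ entries is*

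$$\Lambda_k(a):=\sup_{1\ge h_1\ge h_2\ge\dots\ge0}\ \sum_{i\le k}\log(1+s_ih_i),\tag{2}$$

*and $\Lambda_k(a')$ is defined with the signs reversed. Say that $a$* beats *$a'$ if $\Lambda_k(a)\ge x>\Lambda_k(a')$ for some $k$. The vote returns the answer that beats all others, or the SC answer if there is none.*

We call $h$ a *bet*: the evidence is the best log-wealth of a gambler who stakes more on higher scores. Evidence is nondecreasing in $k$, so two answers cannot beat each other. It can be read off the concave majorant of the partial sums of the signs (Lemma A.2).

## 3 The Price of Adapting Without Labels

### 3.1 One vote matches every monotone rule

Write $H_N=\sum_{j\le N}1/j$.

**Theorem 1 (Oracle inequality).** *Let $\delta,\delta_0\in(0,\frac12)$, $d_K=\log(2K/\delta)$ and $x=(\sqrt{d_K}+\sqrt{H_N})^2$. Suppose that $q$ is aligned and that some monotone rule has error at most $\delta_0$ on $q$ with $n$ rollouts. If*

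$$N\ \ge\ 2(x+d_K)\Big(1+\frac n{y(\delta_0)}\Big),$$

*then the top-down vote with bar $x$ has error at most $\delta$ on $q$ with $N$ rollouts.*

Take $\delta_0=\delta$ and keep $K$ fixed. When $\log n\ll\log(1/\delta)\ll n$ and $N=O(n)$, each of $x$, $d_K$ and $y(\delta)$ is $(1+o(1))\log(1/\delta)$. Hence $N=(4+o(1))n$ suffices. The competing rule may be designed with full knowledge of the query.

### 3.2 The price is four, plus an iterated logarithm

Consider all aligned queries on which some Boltzmann temperature has error at most $\delta$ with $n$ rollouts. Let $N^\star(n,\delta)$ be the least $N$ for which one label-free rule has error at most $\delta$ on all of them with $N$ rollouts.

**Theorem 2 (Price of choosing the temperature).** *For every $K\ge2$ and $\varepsilon\in(0,1)$ there is a constant $C$ such that, whenever $d:=\log(1/\delta)$ satisfies $C\le d\le n/C$,*

$$\max\Big\{4-\varepsilon,\ \frac{\log\log n}{5d}\Big\}\ \le\ \frac{N^\star(n,\delta)}n\ \le\ 4+\varepsilon+\frac{7\log\log n}{d}.$$

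Thus $N^\star=(4+o(1))n$ for $\log\log n\ll d\ll n$, and $N^\star=\Theta(n\log\log n)$ for each fixed small $\delta$. Boltzmann votes are monotone, so the constant obtained from Theorem 1 is optimal too.

The upper bound is attained by the **restricted top-down vote**. For a constant $G=G(\varepsilon)$, it allows in (2) only the bets

$$h_i=\tanh\!\big(\tfrac12\min\{\sigma e^{\tau\phi_i},G\}\big)\,\mathbf 1\{i\le k'\},\qquad \sigma,\tau,k'\ge0.\tag{3}$$

The factor four has a simple source. A small top-scored minority may be right, or it may be noise. The oracle knows which, so it needs only the sign of the minority's lead. A label-free rule must also tell that lead apart from zero, which puts its threshold halfway. Halving the margin quadruples the sample size.

### 3.3 The label-free frontier under an entropic-risk token budget

A policy spending $L$ tokens meets budget $b$ if $\mathbb E\,e^{\gamma L}\le e^{\gamma b}$. Here $\gamma>0$, and the expectation includes $q\sim\mathcal Q$. Let $\ell_\gamma(q):=\gamma^{-1}\log\mathbb E[e^{\gamma\ell_1}\mid q]$.

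Let $\mathcal C^{\rm ad}$ be the set of queries on which some temperature $\tau\le\tau_{\max}$ converges to $a^*$, and let $I^{\rm ad}(q)$ be the best error exponent per rollout among these temperatures. Under regularity conditions, Anonymous (2026, Theorem 3) shows that the oracle's gap to its ceiling is $e^{-r^{\rm ad}b(1+o(1))}$, where

$$r^{\rm ad}:=\operatorname*{ess\,inf}_{q\in\mathcal C^{\rm ad}}\ I^{\rm ad}(q)/\ell_\gamma(q).$$

So the oracle spends $1/r^{\rm ad}$ tokens for each factor $e$ in the gap.

The **capped top-down policy** generates rollouts until it has used $b\in\mathbb N$ tokens, discards any unfinished rollout, and applies the top-down vote. It meets the budget for every $\gamma$.

**Theorem 3 (Large-budget price).**

*(i) Suppose $r^{\rm ad}>0$ and $\bar\ell:=\operatorname{ess\,sup}_{q\in\mathcal C^{\rm ad}}\ell_\gamma(q)<\infty$. Define $r$ by*

$$\frac1r=\frac4{r^{\rm ad}}+4\bar\ell+\frac1\gamma.$$

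*As $b\to\infty$, the capped top-down policy with bar $x=rb$ has accuracy at least*

$$\mathbb P\big[q\in\mathcal C^{\rm ad},\ q\text{ aligned}\big]-e^{-rb(1+o(1))}.$$

*(ii) For every $\gamma,\varepsilon>0$ there are $\tau_{\max}<\infty$ and a population of two aligned queries in $\mathcal C^{\rm ad}$, with $\bar\ell=1$ and $0<r^{\rm ad}\le\varepsilon$, such that the following holds. For all large $b$, every label-free policy meeting budget $b$ has error at least $e^{-(1/4+\varepsilon)r^{\rm ad}b}$. This includes sequential policies that know the population.*

On hard populations the term $4/r^{\rm ad}$ dominates, and the two parts match.

The oracle's ceiling also counts lucky guesses on unsolvable queries, and these cannot be matched in general. Let the scores be constant, let two answers have probabilities $0.6$ and $0.4$, and let each be correct on half of the population. The oracle's ceiling is at least $0.7$, whereas no label-free policy exceeds $0.5$.

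### 3.4 How far the scores may mislead

**Theorem 4 (Sharp threshold for misaligned scores).**

*(i) Let $0\le\beta_0<c<J_0$. With bar $x=cN\log2$, the error of the top-down vote decays exponentially in $N$, uniformly over all queries with $\beta(q)\le\beta_0$ and $J(q)\ge J_0$.*

*(ii) For each $c\in(0,\frac15]$, there are two queries with $\beta(q)\le c\le J(q)$ that have the same rollout distribution and different correct answers. Every label-free policy errs on one of them with probability at least $\frac12$.*

**Example 3.1 (A query beyond the Boltzmann oracle).** Let the correct answer have probability $0.3$ and score $0.1$. Let one wrong answer appear with score $1$ with probability $0.01$, and with score $0$ with probability $0.69$. Then $0.3e^{0.1\tau}<0.69+0.01e^\tau$ for every $\tau\ge0$: the first term on the right suffices for $\tau\le4$, and the second for $\tau\ge4$. So no temperature solves this query. However, $\beta=0.01$ and $J=(\sqrt{0.3}-\sqrt{0.01})^2>0.2$, so the top-down vote solves it for every $c\in(0.01,0.2]$.

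## 4 Related Work

**Answer selection from scored rollouts.** Kuang et al. (2026) calibrate voting weights from generator and verifier signals, and Lee et al. (2026) combine several verifiers without labels. A. Huang et al. (2025) and Di et al. (2025) bound worst-case regret in terms of reward error and coverage. The frequency filter of Di et al. resembles the bar in Theorem 4. Yano et al. (2026) explain the scaling of BoN through the upper tails of the scores. Adaptive stopping rules (Aggarwal et al., 2023; J. Huang et al., 2026) save rollouts while targeting the modal answer. We know of no earlier guarantee for a label-free rule against the best voting rule for each query.

**Adaptive testing and classification.** The closest algorithmic precedent is the adaptive nearest-neighbor rule of Balsubramani et al. (2019). It enlarges a neighborhood until its majority is significant, in the spirit of Lepski (1990). We scan by score, and we replace the count by an isotonic likelihood ratio (Ayer et al., 1955), viewed as a bet (Shafer, 2021). This replacement yields the sharp constant and the comparison with all monotone rules. Log-odds weights go back to Nitzan and Paroush (1982). Competing for a fraction of an oracle's error exponent is the criterion of Feder and Merhav (2002). An iterated-logarithm cost of adaptation appears in Spokoiny (1996), and our lower bound for it uses the standard mixture method (Ingster and Suslina, 2003).

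## 5 Conclusion

For aligned scores and at high confidence, knowing the best voting rule for each query is worth a factor of four in budget in the worst case. One label-free vote attains this factor, given a single parameter that sets the target confidence. For misaligned scores we have located the consistency threshold but not the best rate. That case matters in practice, since the BoN accuracy reported by Anonymous (2026) for self-evaluation scores falls as rollouts are added. Our results are theoretical, and we have not tested the vote on a benchmark.

## A Proofs

### A.1 Preliminaries: the two sides of a duel

Fix a query and a wrong answer $a$. Among $N$ rollouts, call the duel rollouts of depth at most $u^*$ the *prefix*. Let $\Lambda^+$ and $\Lambda^-$ be the evidence for $a^*$ and for $a$ at the end of the prefix. Then

$$\Lambda^-<x\le\Lambda^+\quad\Longrightarrow\quad a^*\text{ beats }a.\tag{4}$$

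For both families (2) and (3), we can write $\Lambda^\pm=\sup_h\sum_{u_i\le u^*}\log(1\pm s_ih(u_i))$, where $h$ ranges over a fixed set of nonincreasing functions of depth.

**Lemma A.1 (Coupling).** *Let $T\le T'$ be lead curves on $[0,v]$. Duel rollouts $(s,u)$ and $(s',u')$ with these curves can be coupled so that one of the following holds:*

- *$s=s'=+1$ and $u'\le u$;*
- *$s=s'=-1$ and $u'\ge u$;*
- *$s=-1$ and $s'=+1$.*

*Proof.* Encode a rollout by $z=u$ if $s=+1$, and by $z=2v-u$ if $s=-1$. The two signs have densities $(1\pm\eta)/2$. So the mass of $[0,z]$ is $(z+T(z))/2$ for $z\le v$, and $(z+T(2v-z))/2$ for $z\ge v$. Both expressions increase with $T$. The quantile coupling therefore gives $z'\le z$, which is the claim. ∎

The next proof uses a fact that goes back to Sparre Andersen and Spitzer. Cut $k$ i.i.d. increments into consecutive blocks whose lengths are the cycle lengths of an independent uniform permutation of $\{1,\dots,k\}$. Arrange the chords of these blocks by decreasing slope. The resulting function has the law of the concave majorant of the walk. This holds for discrete increments as well (Abramson and Pitman, 2011, Theorem 1).

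**Lemma A.2 (Evidence from fair signs).** *For $k$ independent fair signs and $\theta\in(0,1)$, the evidence (2) satisfies $\mathbb E\,e^{\theta\Lambda_k}\le\exp\big(\theta H_k/(1-\theta)\big)$.*

*Proof.* Let $\psi(y):=\sup_{v\ge0}(yv-\log\cosh v)$, the upper-tail rate function of a fair sign. Let $y_1\ge\dots\ge y_k$ be the increments of the concave majorant of the walk of signs.

For $h=\tanh v$ we have $\log(1+sh)=sv-\log\cosh v$. For nonnegative, nonincreasing $v_i$, summation by parts gives $\sum s_iv_i\le\sum y_iv_i$. Hence $\Lambda_k\le\sum_i\psi(y_i)$, and the bet $h_i=\max\{y_i,0\}$ gives equality.

By the fact above, $\Lambda_k$ is distributed as a sum over the cycles of a uniform permutation. A cycle of length $j$ contributes an independent copy of $j\psi(S_j/j)$, where $S_j$ is a sum of $j$ fair signs. Chernoff's bound gives $\mathbb P(j\psi(S_j/j)\ge z)\le e^{-z}$. So each cycle contributes a factor of at most $1/(1-\theta)$ to $\mathbb E\,e^{\theta\Lambda_k}$.

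The number of cycles is a sum of independent Bernoulli$(1/j)$ variables over $j\le k$. Thus $\mathbb E\,e^{\theta\Lambda_k}\le\prod_{j\le k}\big(1+\frac{\theta}{(1-\theta)j}\big)$, which gives the bound. ∎

**Lemma A.3 (Evidence for the wrong answer).**

*(i) Suppose $\beta_a=0$. For either family of bets, $\Lambda^-$ is stochastically dominated by the evidence of a list of at most $N$ rollouts whose signs are fair and independent of their scores.*

*(ii) For the family (2), any $\beta_a$, and $\theta\in(0,1)$,*

$$\mathbb E\,e^{\theta\Lambda^-}\le\exp\Big(N\beta_a(2^\theta-1)+\frac{\theta H_N}{1-\theta}\Big).$$

*Proof.* **Part (i).** Condition on the number of prefix rollouts. Apply Lemma A.1 to each of them, with the curves $0\le T$ on $[0,u^*]$. The zero curve gives fair signs. None of the three moves in that lemma increases $\log(1-sh(u))$ when $h\ge0$ is nonincreasing. Sum over the rollouts and take the supremum over $h$.

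**Part (ii).** Let $P_\pm(v)$ be the probability of sign $\pm1$ and depth at most $v$. Since $P_-(u^*)\ge\beta_a$, there is $u_0\le u^*$ with $P_-(u_0)=\beta_a$. Delete the rollouts of sign $-1$ and depth at most $u_0$. Their number $B$ is Binomial$(N,\beta_a)$, and deleting them lowers $\Lambda^-$ by at most $B\log2$.

Among the remaining rollouts, the expected lead down to any original depth $v\le u^*$ is

$$\min\{P_+(v),\ T(v)+\beta_a\}\ \ge\ 0.$$

After depths are recomputed, the remaining prefix therefore has a nonnegative lead curve. Condition on $B$ and on the size of this prefix, and apply the argument of part (i) and Lemma A.2. Finally, $\mathbb E\,2^{\theta B}\le\exp(N\beta_a(2^\theta-1))$. ∎

When $\beta_a=0$ and $x>H_N$, Markov's inequality with $\theta=1-\sqrt{H_N/x}$ gives

$$\mathbb P(\Lambda^-\ge x)\le\exp\big(-(\sqrt x-\sqrt{H_N})^2\big).\tag{5}$$

The next lemma rests on an extremal property of the erasure channel (cf. Alsan, 2015), which we prove directly.

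**Lemma A.4 (Evidence for the correct answer).** *For each $\theta\in(0,1]$ there is a nonincreasing $h:[0,m]\to[0,1]$, vanishing beyond $u^*$, such that $Y:=\log(1+sh(u))$, with $Y:=0$ outside the duel, satisfies*

$$\mathbb E\,e^{-\theta Y}\le1-(1-2^{-\theta})J_a.$$

*Consequently, for the family (2),*

$$\mathbb P(\Lambda^+<x)\le\exp\big(\theta x-N(1-2^{-\theta})J_a\big).\tag{6}$$

*Proof.* Put $A=\big(\frac{1+\bar\eta}2\big)^{1/(1+\theta)}$, $B=\big(\frac{1-\bar\eta}2\big)^{1/(1+\theta)}$ and $h=\frac{A-B}{A+B}$. Then $h$ is a nondecreasing function of $\bar\eta$ that vanishes when $\bar\eta=0$.

Within $[0,u^*]$, the set $\{T<\bar T\}$ is a countable union of open intervals. On each of them $\bar\eta$ is constant and equals the average of $\eta$. Elsewhere in $[0,u^*]$, $\eta=\bar\eta$ almost everywhere. So the law of $Y$ is unchanged if the sign is given conditional mean $\bar\eta(u)$. Under that law,

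$$\mathbb E[e^{-\theta Y}\mid u]=2^{-\theta}(A+B)^{1+\theta}.\tag{7}$$

Write $p=1+\theta$. We claim that

$$(A+B)^p\le A^p+B^p+(2^p-2)(AB)^{p/2}.$$

The case $B=0$ is trivial. Otherwise set $A/B=e^{2z}$ with $z\ge0$. The claim says that $f(z):=(2\cosh z)^p-2\cosh(pz)$ is at most $f(0)$. With $t=e^{-2z}$,

$$f'(z)=pe^{pz}\big[(1+t)^\theta(1-t)-(1-t^p)\big].$$

This is nonpositive, because $(1+t)^\theta(1-t)\le(1+\theta t)(1-t)=1-t(1-\theta+\theta t)\le1-t^{p}$.

Hence (7) is at most $1-(1-2^{-\theta})\big(1-\sqrt{1-\bar\eta^2}\big)$. Integrating over $u$ proves the first statement. Since $\Lambda^+\ge\sum_{i\le N}Y_i$, Markov's inequality gives (6). ∎

### A.2 Proofs for §2.2, §3.1 and §3.4: strength and deficit

*Proof of Proposition 1.* Choose $a$ with $J_a=J$. Define a rollout law $\bar P$ as follows. Outside the duel it agrees with that of $q$. Inside the duel, depth $u$ carries score $\phi(u)$ and mean sign $\bar\eta(u)$. Since $T\le\bar T$, Lemma A.1 and monotonicity show that the error on $q$ is at least the error under $\bar P$.

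Let $\bar P'$ be $\bar P$ with $a^*$ and $a$ exchanged. The rule respects renaming, so twice its error under $\bar P$ is at least $\int\min\{d\bar P^n,d\bar P'^n\}$.

The measure $\sqrt{d\bar P\,d\bar P'}$ has mass $1-J$. Let $\mu$ be its normalization, and let $g=\operatorname{artanh}\bar\eta$. On the support of $\mu$ we have $d\bar P/d\bar P'=e^{2sg(u)}$, so

$$\int\min\{d\bar P^n,d\bar P'^n\}=(1-J)^n\,\mathbb E_\mu\exp\Big(-\Big|\sum_{i\le n}s_ig(u_i)\Big|\Big).$$

Under $\mu$ the signs are symmetric. Using $\sqrt{1-\bar\eta^2}=1/\cosh g$ and $g^2\le2(\cosh g-1)$,

$$\mathbb E_\mu[s^2g^2]=\frac1{1-J}\int\frac{g^2}{\cosh g}\,du\le\frac{2J}{1-J}.$$

The inequalities of Jensen and Cauchy–Schwarz now give the error bound.

Put $y=nJ/(1-J)$, so that $(1-J)^n\ge e^{-y}$. An error of at most $\delta_0$ forces $y+\sqrt{2y}\ge\log\frac1{2\delta_0}$, that is, $y\ge y(\delta_0)$. This is (1). If $J=1$, then (1) is trivial. ∎

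*Proof of Theorem 1.* By (1) and the condition on $N$, every wrong answer has $NJ_a/2\ge x+d_K$. Then (6) with $\theta=1$ gives $\mathbb P(\Lambda^+<x)\le e^{-d_K}$, and (5) gives $\mathbb P(\Lambda^-\ge x)\le e^{-d_K}$. By (4), the total error is at most $2(K-1)e^{-d_K}\le\delta$. ∎

*Proof of Theorem 4.* **Part (i).** Choose $\theta\in(0,1)$ so small that

$$\beta_0(2^\theta-1)<\theta c\log2<J_0(1-2^{-\theta}).$$

Since $H_N=O(\log N)$, Lemma A.3(ii) makes $\mathbb P(\Lambda^-\ge x)$ exponentially small in $N$. By (6), the same holds for $\mathbb P(\Lambda^+<x)$. Both bounds are uniform in $q$. Apply (4) to each wrong answer.

**Part (ii).** Let a rollout be answer 1 with score $1$ with probability $c$, and answer 2 with score $\frac12$ with probability $4c$. Split the remaining probability evenly between these two answers at score $0$.

If answer 1 is correct, their duel has $u^*=c$, $\beta_a=0$ and $J_a=c$. If answer 2 is correct, it has $u^*=5c$, $\beta_a=c$ and $\bar\eta=\frac35$ on $[0,5c)$, so $J_a=5c(1-\frac45)=c$. Any further answer never appears, and has $\beta_a=0$ and $J_a\ge c$. ∎

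### A.3 Proofs for §3.2: the upper bound

**Idea.** We first show that an accurate Boltzmann vote supplies a profitable bet in the family (3). We then show that this family behaves like a set of only $O(\log^2N)$ bets, whatever the scores are.

**Lemma A.5 (An accurate vote supplies a bet).** *For every $\varepsilon\in(0,1)$ there are $G$ and $C$ with the following property. Suppose $C\le d\le n/C$, and the Boltzmann vote at $\tau$ has error at most $e^{-d}$ with $n$ rollouts. Then for every wrong answer there is $\sigma>0$ such that $X:=s\min\{\sigma e^{\tau\phi},G\}$ satisfies $\mathbb E[1-e^{-X}]\ge(1-\varepsilon)d/n$.*

*Proof.* Let $f(z):=1-(1+z)e^{-z}\ge0$, and choose $G$ with $1/f(G)\le1+\varepsilon/8$. Write $\rho=d/n$ and

$$j(\sigma)=\mathbb E[1-e^{-X}],\qquad w(\sigma)=\mathbb E[Xe^{-X}],\qquad B(\sigma)=j(\sigma)-w(\sigma)=\mathbb E f(X).$$

Suppose that $j(\sigma)<(1-\varepsilon)\rho$ for all $\sigma$. We show that the error exceeds $e^{-d}$ when $C$ is large. The function $w$ is continuous with $w(0)=0$, so there are two cases.

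*Case 1: $w(\sigma)>-\varepsilon\rho/2$ for all $\sigma$.* Then $B(\sigma)<(1-\varepsilon/2)\rho$ for all $\sigma$. Let $p^*$ be the probability of the correct answer. Letting $\sigma\to\infty$ gives $p^*f(G)\le(1-\varepsilon/2)\rho$, and hence $p^*\le(1-3\varepsilon/8)\rho$. For small $\rho$, the correct answer is absent from all $n$ rollouts with probability $(1-p^*)^n>e^{-d}$. The vote errs on that event.

*Case 2: $w(\sigma)=-\varepsilon\rho/2$ for some $\sigma$.* At this $\sigma$ we have $0\le B<(1-\varepsilon/2)\rho$ and $|j|\le\rho$. Let $\pi=\mathbb P(X=G)$. Then $\pi\le B/f(G)$, so

$$\pi(1+G)e^{-G}\le\varepsilon B/8.\tag{8}$$

Let $\mathbb Q$ be the rollout law with density $e^{-X}\mathbf 1\{X<G\}/Z$. Here $Z=1-j-\pi e^{-G}$, so $|1-Z|\le2\rho$. Then

$$\mathbb E_{\mathbb Q}X=-\nu/Z,\qquad\nu:=-w+\pi Ge^{-G}\in[\varepsilon\rho/2,\ \rho].$$

On $[-G,G]$ the ratio $z^2e^{-z}/f(z)$ is bounded, so $\mathbb E_{\mathbb Q}X^2=O_G(\rho)$. By Chebyshev's inequality, with $\mathbb Q^n$-probability at least $\frac12$, the sum $S=\sum_{i\le n}X_i$ lies within $O_G(\sqrt d)$ of $-n\nu/Z$. For large $d$, this makes $S$ negative.

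When $X<G$ we have $s\sigma e^{\tau\phi}\le X$. So the Boltzmann lead of $a^*$ is negative on this event, and the vote errs. Changing measure back, the error is at least

$$\tfrac12Z^n\exp\big(-n\nu/Z-O_G(\sqrt d)\big).$$

By (8), for small $\rho$,

$$-\log Z+\nu/Z=(1-Z)+\nu+O(\rho^2)=B+\pi(1+G)e^{-G}+O(\rho^2)\le(1-\varepsilon/4)\rho.$$

The error is therefore at least $\frac12\exp\big(-(1-\varepsilon/4)d-O_G(\sqrt d)\big)$, which exceeds $e^{-d}$ for large $d$. ∎

**Lemma A.6 (Restricted evidence from fair signs).** *For every $G>0$ and $\theta\in(0,1)$ there is $C_1$ with the following property. For any scores $\phi_1\ge\dots\ge\phi_k$ with $k\le N$ and independent fair signs, the evidence $\Lambda$ over the bets (3) satisfies $\mathbb E\,e^{\theta\Lambda}\le C_1\log^2(2N)$.*

*Proof.* Let $F(s,v)=sv-\log\cosh v$. A bet $h=\tanh v$ earns $\sum_iF(s_i,v_i)$, and $\mathbb E\,e^{F(s,v)}=1$. By monotone convergence we may restrict $\tau$ to a bounded interval, provided the constants do not depend on it. Fix $\theta'\in(\theta,1)$.

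Let $\Lambda^0\ge0$ be the supremum of the earnings over the *unclipped* vectors $v_i=\sigma e^{\tau\phi_i}\mathbf 1\{i\le k'\}$ whose entries are at most $G/2$. Steps 1–3 bound the tail of $\Lambda^0$.

**Step 1 (few temperatures matter).** Let $\mathcal M$ consist of $k$ and the powers of two up to $k$. For $m\in\mathcal M$, let $e_\tau\in\mathbb R^m$ be the Euclidean unit vector proportional to $(e^{\tau\phi_i})_{i\le m}$. Let $\pi_\tau$ be the probability vector of its squared entries, and let $\mathsf H$ denote entropy.

For $\tau<\tau'$, the mean score is at least as large under $\pi_{\tau'}$ as under $\pi_\tau$. Hence $\mathbb E_{\pi_{\tau'}}[-\log\pi_\tau]\le\mathsf H(\pi_\tau)$, which gives

$$\|e_\tau-e_{\tau'}\|^2\le\mathrm{KL}(\pi_{\tau'}\|\pi_\tau)\le\mathsf H(\pi_\tau)-\mathsf H(\pi_{\tau'}).$$

The entropy is continuous in $\tau$ and lies in $[0,\log N]$. For any $\alpha\in(0,\frac12]$, the temperatures therefore split into at most $1+\alpha^{-2}\log N$ intervals whose endpoint vectors $e,e'$ satisfy $\|e-e'\|\le\alpha$. Call a choice of $m$ and such an interval a *cell*. There are $O(\alpha^{-2}\log^2(2N))$ cells.

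**Step 2 (interpolation within a cell).** Every nonzero unclipped vector has the form $v_i=\lambda w_i\mathbf 1\{i\le k'\}$ for some cell. Here $m/2<k'\le m$, $\lambda>0$, and $w_i=e_i^{1-t}(e_i')^t$ for some $t\in[0,1]$.

We can write $w_i-e_i=r_i(e_i'-e_i)$, where $r_i$ is the value of $(z^t-1)/(z-1)$ at $z=e_i'/e_i$. This function of $z$, extended continuously at $z=1$, is monotone with values in $[0,1]$. The ratio $e_i'/e_i$ is monotone in $i$, and hence so is $r_i$. It follows that $\|w-e\|\le\alpha$ and, by summation by parts,

$$\Big|\sum_{i\le k'}s_i(w_i-e_i)\Big|\le2\max_l\Big|\sum_{i\le l}s_i(e_i'-e_i)\Big|.\tag{9}$$

Since $w$ is nonincreasing, we also have $\|v\|^2\ge\lambda^2\|w\|^2/2\ge\lambda^2/8$.

**Step 3 (tail bound for a cell).** Choose $c_G>0$ with $\log\cosh v\ge c_Gv^2$ on $[0,G]$, and put $A=24/c_G$. Fix $x>0$. Consider the event that, for all $l\le m$ and all multiples $\lambda_0$ of $\alpha\sqrt x$ in $[0,A\sqrt x]$,

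$$\Big|\sum_{i\le l}s_ie_i\Big|\le\sqrt{2x},\qquad\Big|\sum_{i\le l}s_i(e_i'-e_i)\Big|\le\alpha\sqrt{2x},\qquad\sum_{i\le l}F(s_i,\lambda_0e_i)\le\theta'x.$$

By the maximal inequalities of Hoeffding and Ville, this event fails with probability at most $(5+A/\alpha)e^{-\theta'x}$.

On this event, (9) gives $\sum_iF(s_i,v_i)\le3\lambda\sqrt x-c_G\lambda^2/8$. This is negative for $\lambda>A\sqrt x$. For smaller $\lambda$, round $\lambda$ down to a grid point $\lambda_0$ and put $v_i^0=\lambda_0e_i\mathbf 1\{i\le k'\}$. Then

$$\Big|\sum_is_i(v_i-v_i^0)\Big|\le\sqrt2(2A+1)\alpha x,$$

$$\Big|\sum_i(\log\cosh v_i-\log\cosh v_i^0)\Big|\le\|v-v^0\|\big(\|v\|+\|v^0\|\big)\le3A(A+1)\alpha x.$$

Choose $\alpha$, depending only on $G$ and $\theta'$, so that these two bounds sum to at most $(1-\theta')x$. Then $\sum_iF(s_i,v_i)\le x$.

A union bound over the cells gives $\mathbb P(\Lambda^0>x)=O(\log^2(2N))\,e^{-\theta'x}$. Integrating the tail, $\mathbb E\,e^{\theta\Lambda^0}\le C_0\log^2(2N)$, where $C_0$ depends only on $G$ and $\theta$.

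**Step 4 (clipping).** A bet in (3) has $v_i=G/2$ on its first $j\ge0$ entries, followed by an unclipped vector. Hence $\Lambda\le\max_j(U_j+\Lambda^0_j)$, where $U_j=\sum_{i\le j}F(s_i,G/2)$ and $\Lambda_j^0$ is the unclipped supremum on the entries after $j$. These two terms are independent.

By strict Jensen, $\kappa:=\mathbb E\,e^{\theta F(s,G/2)}<1$. Therefore

$$\mathbb E\,e^{\theta\Lambda}\le\sum_{j\ge0}\kappa^j\,C_0\log^2(2N)=\frac{C_0}{1-\kappa}\log^2(2N).\qquad∎$$

*Proof of Theorem 2, upper bound.* Fix a small $\varepsilon_1>0$. Take $G$ from Lemma A.5 at $\varepsilon_1$, and $C_1\ge1$ from Lemma A.6 at $\theta=1-\varepsilon_1$. Run the restricted top-down vote with

$$N=\Big\lceil\frac n{(1-\varepsilon_1)^2}\Big(4+\frac{6\log\log n}d\Big)\Big\rceil,\qquad x=\frac{d+\log\big(2KC_1\log^2(2N)\big)}{1-\varepsilon_1}.$$

Fix a wrong answer. Lemmas A.3(i) and A.6 give $\mathbb P(\Lambda^-\ge x)\le\delta/(2K)$.

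Let $X=sg(u)$ be given by Lemma A.5. The function $g$ is nonnegative and nonincreasing, and $T\le T(u^*)$ everywhere. Hence

$$\mathbb E\big[(1-e^{-X})\mathbf 1\{u>u^*\}\big]\le\int_{u^*}^mg\,dT\le0.$$

So the prefix alone contributes at least $(1-\varepsilon_1)d/n$ to $\mathbb E[1-e^{-X}]$.

Use the bet $h=\tanh(g/2)$ on the prefix, and let $Y$ be the earning of one rollout. The identity $1/(1+sh)=(1+e^{-X})/2$ gives $\mathbb E\,e^{-Y}\le1-(1-\varepsilon_1)d/(2n)$. Thus

$$\mathbb P(\Lambda^+<x)\le\exp\Big(x-\frac{2d+3\log\log n}{1-\varepsilon_1}\Big).$$

When $C$ is large, so is $n\ge C^2$, and then $2N\le n^2$. This gives $(1-\varepsilon_1)x\le d+2\log\log n+O(1)$, so the last probability is at most $\delta/(2K)$.

By (4), the total error is at most $\delta$. For small $\varepsilon_1$ and large $C$, we have $N/n\le4+\varepsilon+7\log\log n/d$. ∎

### A.4 Proofs for §3.2: the lower bounds

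All instances below use only answers 1 and 2, and every rollout costs one token. The *bias* at a score is the conditional probability of answer 1 minus that of answer 2.

**Lemma A.7 (Two nearly identical queries).** *Let $0<\zeta\le\alpha\le\frac12$ and $I_0=\alpha^2\zeta^2/2$. There are aligned queries $q_1,q_2$, with correct answers 1 and 2 and strengths at most $\zeta^2$, such that:*

*(i) each has a finite temperature whose error is at most $e^{-nI_0}$ for every $n$;*

*(ii) the errors of any label-free rule with $N$ rollouts on $q_1$ and $q_2$ sum to at least*

$$\exp\Big(-\frac{1+\alpha}{1-\alpha}\cdot\frac{NI_0}4-6\sqrt{NI_0}\Big).$$

*Proof.* **Construction.** In both queries the score is $1$ with probability $\alpha^2$, and $0$ otherwise. The bias at score $0$ is $\alpha\zeta$ in both. The bias at score $1$ is $\alpha\zeta$ in $q_1$ and $-\zeta$ in $q_2$.

The lead curve of $q_1$ increases. That of $q_2$ increases and then decreases. So both queries are aligned. All slopes are at most $\zeta$ in absolute value, which bounds the strengths.

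**Part (i).** On $q_1$, Chernoff's bound for SC is $(1-\alpha^2\zeta^2)^{n/2}\le e^{-nI_0}$. On $q_2$, normalize the weights to $1$ at score $1$ and $e^{-\tau}$ at score $0$, and use the tilt $\operatorname{artanh}\zeta$. As $\tau\to\infty$, the Chernoff factor per rollout tends to

$$1-\alpha^2\big(1-\sqrt{1-\zeta^2}\big)\le1-I_0<e^{-I_0}.$$

So a large finite $\tau$ suffices.

**Part (ii).** Let $P_1,P_2$ be the two rollout laws and $\mu$ their average. Put $A_j=\log(d\mu^N/dP_j^N)$. By Jensen's inequality, the two errors sum to at least

$$\int\min\{dP_1^N,dP_2^N\}=\mathbb E_\mu e^{-\max\{A_1,A_2\}}\ge e^{-\mathbb E_\mu\max\{A_1,A_2\}}.$$

The divergence between signs with means $y,y'\in[-\zeta,\zeta]$ is at most $(y-y')^2/(2(1-\zeta^2))$. Hence

$$\mathbb E_\mu A_j\le N\alpha^2\,\frac{(1+\alpha)^2\zeta^2}{8(1-\zeta^2)}\le\frac{1+\alpha}{1-\alpha}\cdot\frac{NI_0}4.$$

Each summand of $A_j$ vanishes at score $0$ and has absolute value at most $2\zeta$ at score $1$. So $\operatorname{Var}_\mu A_j\le8NI_0$. It follows that $\mathbb E_\mu\max_jA_j\le\max_j\mathbb E_\mu A_j+2\sqrt{8NI_0}$, which proves the claim. ∎

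*Proof of Theorem 2, lower bound.* Suppose that a label-free rule succeeds with $N$ rollouts.

**Step 1 (the constant four).** Fix a small $\alpha$, and choose $\zeta$ so that $I_0=d/n$. Then $\zeta\le\alpha$ when $C$ is large. By Lemma A.7(i), the rule must have error at most $e^{-d}$ on both queries. If $N\le4n$, Lemma A.7(ii) gives

$$d-\log2\le\frac{1+\alpha}{1-\alpha}\cdot\frac N{4n}\,d+12\sqrt d.$$

For small $\alpha$ and large $C$, this forces $N/n\ge4-\varepsilon$.

**Step 2 (many possible scales).** We may assume $d\le\log\log n$, since otherwise Step 1 is the stronger bound. Let $L=\lfloor\frac12\log_2n\rfloor$. For $1\le j\le L$, level $j$ has probability $2^{-j}$ and score $1-R^{-j}$. Level $0$ has the remaining probability and score $0$.

In the query $q_{j,\pm}$, the bias is $\pm\zeta_j$ at level $j$ and zero elsewhere, where $2^{-j}\zeta_j^2=4d/n$. For large $n$ we have $\zeta_j\le1$. The favored answer is the correct one. The lead curves are nonnegative, so these queries are aligned.

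Let $p_+$ and $p_-$ be the probabilities of a correct and of a wrong rollout at levels $j$ and above. Then

$$(\sqrt{p_+}-\sqrt{p_-})^2\ge\frac{(p_+-p_-)^2}{2(p_++p_-)}\ge\frac{2^{-j}\zeta_j^2}4=\frac dn.$$

By Chernoff's bound, the correct answer has a strict majority on these levels except with probability $(1-d/n)^n\le e^{-d}$.

At $\tau=R^{j-1/2}$, the weight of level $i$ is proportional to $\exp(-R^{j-i-1/2})$. For large $R$, this is within $1/(2n)$ of $\mathbf 1\{i\ge j\}$. So the Boltzmann vote follows any such strict majority. The label-free rule must therefore succeed on every $q_{j,\pm}$.

**Step 3 (the scale is hidden).** Let $P_0$ be the law of $N$ rollouts with zero bias at all levels. Let $P_\pm$ be the uniform mixture over $j$ of the laws of $N$ rollouts from $q_{j,\pm}$.

Under $P_0$, the likelihood ratios of distinct levels are uncorrelated, and each has second moment $(1+4d/n)^N$. Hence $\chi^2(P_\pm\|P_0)\le e^{4Nd/n}/L$, and

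$$\tfrac12\le1-2\delta\le\mathrm{TV}(P_+,P_-)\le\big(e^{4Nd/n}/L\big)^{1/2}.$$

This gives $N/n\ge\log(L/4)/(4d)$, which is at least $\log\log n/(5d)$ for large $n$. ∎

### A.5 Proofs for §3.3: the token-budgeted frontier

*Proof of Theorem 3.* **Part (i).** Fix an aligned $q\in\mathcal C^{\rm ad}$ and a wrong answer. Write $J=J(q)$ and $M=\mathbb E[e^{\gamma\ell_1}\mid q]$. Proposition 1 gives $I^{\rm ad}(q)\le-\log(1-J)\le J/(1-J)$. So $1/J\le1+1/I^{\rm ad}(q)$, which also holds when $J=1$. For almost every such $q$, it follows that

$$\frac1r\ge\frac{4\log M}{\gamma J}+\frac1\gamma.\tag{10}$$

Let $N\le b$ be the random number of completed rollouts. We apply (5) to the first $n$ rollouts for each fixed $n\le b$ and take a union bound. For large $b$,

$$\mathbb P(\Lambda^-\ge x)\le b\exp\big(-(\sqrt{rb}-\sqrt{H_b})^2\big)=e^{-rb(1+o(1))}.$$

Next take $Y\le\log2$ from Lemma A.4 with $\theta=1$, so that $\mathbb E\,e^{-Y}\le e^{-J/2}$. Put $t=J/(J+2\log M)$. Whatever the dependence between lengths, scores and answers, Hölder's inequality gives

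$$\mathbb E\,e^{-(1-t)Y+t\gamma\ell}\le e^{-(1-t)J/2}M^t=1.$$

Thus $W_n=\prod_{i\le n}e^{-(1-t)Y_i+t\gamma\ell_i}$ is a nonnegative supermartingale with $W_0=1$.

If $\Lambda^+<x$, then $\sum_{i\le N+1}Y_i<x+\log2$, while $\sum_{i\le N+1}\ell_i>b$. Ville's inequality therefore gives

$$\mathbb P(\Lambda^+<x)\le2\exp\big((1-t)x-t\gamma b\big)\le2e^{-x}.$$

The last step holds because $(2-t)/(t\gamma)$ equals the right-hand side of (10).

Both bounds are uniform in $q$. Apply (4), sum over the wrong answers, and integrate over the aligned queries in $\mathcal C^{\rm ad}$.

**Part (ii).** Let $\mathcal Q$ be uniform on the two queries of Lemma A.7, and let $\tau_{\max}$ exceed both of their temperatures. Rollouts cost one token, so $r^{\rm ad}\ge I_0$. By Proposition 1, $r^{\rm ad}\le-\log(1-\zeta^2)$.

Put $N=\lceil(1+\alpha)b\rceil$. By Markov's inequality, a policy meeting budget $b$ draws more than $N$ rollouts with probability at most $e^{-\gamma\alpha b}$. Truncating it at $N$ rollouts gives a rule covered by Lemma A.7(ii). Hence the policy's error is at least

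$$\frac12\exp\Big(-\frac{1+\alpha}{1-\alpha}\cdot\frac{NI_0}4-6\sqrt{NI_0}\Big)-e^{-\gamma\alpha b}.$$

Choose $\alpha$ so that $\kappa:=(1+\alpha)^2/(4(1-\alpha))<\frac14+\varepsilon$. Then choose $\zeta\le\alpha$ so small that $\kappa I_0<\gamma\alpha$ and $r^{\rm ad}\le\varepsilon$. The last display equals $e^{-\kappa I_0b(1+o(1))}$, which exceeds $e^{-(1/4+\varepsilon)r^{\rm ad}b}$ for all large $b$. ∎
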